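\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\co}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lowB}{\underline{B}}
\newcommand{\id}{\mathrm{id}}

\title{Permutation-based confidence envelopes for the false discovery proportion without joint invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation methods give confidence bounds for the false discovery proportion that hold for all rejection cut-offs at once. Their validity rests on joint invariance of the null variables, which does not follow from the hypotheses being tested. In this paper that assumption is removed from the iterative method of Hemerik, Solari and Goeman, for one-sample and balanced two-sample $t$-tests. The only change to the method is that permuted counts and cut-offs are multiplied by $1+\varepsilon$. It remains exact under joint invariance. Otherwise it needs only independent subjects and marginal tail bounds, and its error rate exceeds the nominal level by at most a remainder that is uniform over all dependence structures, envelope shapes and numbers of permutations. With $n$ subjects and $m$ hypotheses, the remainder vanishes for $\log m$ up to $n^{1/3}$, apart from logarithmic factors. For a fixed range of positive cut-offs, $m$ can be unrestricted. Neither the factor $1+\varepsilon$ can be dropped nor the exponent $1/3$ increased, even if each variable separately is exactly invariant.
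\end{abstract}

\section{Introduction}

A researcher who tests many hypotheses often wants to choose the rejection cut-off after seeing the data, and still report a confidence bound for the false discovery proportion (FDP). This requires a confidence envelope, that is, a bound on the number of false positives that holds for all cut-offs simultaneously (Genovese and Wasserman, 2006; Goeman and Solari, 2011). Meinshausen (2006) used permutations to adapt such an envelope to the dependence in the data. Hemerik, Solari and Goeman (2019), abbreviated HSG, extended this to arbitrary ordered families of candidate envelopes and improved it by an iterative method. Later developments include Blanchard et al.\ (2020), Andreella et al.\ (2023) and Hemerik (2025).

The finite-sample guarantees of all these methods assume that the null variables are \emph{jointly} invariant. In a case-control study, the unaffected genes must then have the same joint distribution in both groups. This is much more than the hypotheses state: a disease may change how genes are co-expressed without changing their marginal distributions. Permutation methods can fail for this reason (Huang et al., 2006).

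For a fixed number $m$ of hypotheses and a growing number $n$ of subjects, the assumption can be avoided. See Pollard and van der Laan (2004) for balanced designs, Chung and Romano (2016) for the family-wise error rate, and Davenport et al.\ (2022) for bootstrap envelopes. In applications, however, $m$ is far larger than $n$. In that regime the \emph{maximum} statistic is well understood. Chernozhukov et al.\ (2022) justified its approximation by resampling for $\log m=o(n^{1/5})$, and sharp Gaussian approximations over rectangles are now available without covariance restrictions (Chernozhukov et al., 2026; Lopes and Masini, 2026). There are also results for a single order statistic of small rank (Ding et al., 2025; Song and Feng, 2026). These results do not cover envelopes. An envelope constrains all order statistics, with ranks up to $m$. The corresponding event is not convex, and its probability can be extremely sensitive to the cut-offs.

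In the present paper we extend the theorem of HSG to data that are not jointly invariant. We multiply the permuted counts and cut-offs by $1+\varepsilon$, which preserves exactness under their assumption. Without that assumption, the iterative envelope fails with probability at most
\[
\alpha+C\,\frac{K^2(\log n)^4}{\varepsilon^{3}}\Big(\frac{L^3}{n}\Big)^{1/6},
\qquad L=\log\frac{nm}{\lowB+1}.
\]
Here $C$ is universal, $K$ is a marginal tail parameter and $\lowB$ is a lower bound for the candidate envelopes. Nothing is assumed about the dependence between the variables or about the marginal distributions under the false hypotheses. The number of hypotheses enters only through $m/(\lowB+1)$, so it is unrestricted if $\lowB$ is a small fixed fraction of $m$.

We also show that the inflation is necessary, and that the range $L\approx n^{1/3}$ is sharp up to logarithms. This exponent is familiar as the limit of the normal approximation for skewed marginals (Fan et al., 2007). In our counterexamples all marginals are exactly symmetric, so the failure is caused by the lack of joint invariance alone.

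Several ingredients are borrowed. A small safety margin was used by Andrews and Shi (2013) and, for maxima, by Chernozhukov et al.\ (2022). Studying a permutation distribution through two independent permutations goes back to Hoeffding (1952), and the randomized Lindeberg method is due to Deng and Zhang (2020). Bounding the derivatives of a smoothed maximum through the log-concavity of its weights appears in the recent literature on rectangles; see the account in arXiv:2612.26982, Section 3. The weights that arise from an envelope are not log-concave. We handle them with a weighted form of the variance inequality of Brascamp and Lieb (1976).

Section \ref{secsingle} treats the single-step method and Section \ref{seciter} the iterative method. The counterexamples are in Section \ref{seccounter}. The main technical step is proved in the Supplementary Material.

\section{Single-step procedures}\label{secsingle}

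\subsection{Setting and notation}

The data form an $n\times m$ matrix $X=(X_{ki})$, with $n\ge3$. Hypothesis $H_i$ concerns column $i$ and has $p$-value $P_i(X)$. Let $\N$ index the true hypotheses and put $m_0=\#\N$. We suppose that $m_0>0$, since otherwise there are no false positives.

Let $G$ be a finite group of transformations of the data. For $\I\subseteq\{1,\dots,m\}$, $t\ge0$ and $g\in G$, write
\[
R_\I(t,g)=\#\{i\in\I:P_i(gX)\le t\}.
\]
The rejected set is $\R(t)=\{i:P_i(X)\le t\}$, its size is $R(t)$, and the number of false positives is $V(t)=R_\N(t,\id)$.

Fix $\alpha\in(0,1)$ and a set of cut-offs $\co\subseteq[0,1]$. An inequality between functions of $t$ is meant to hold for all $t\in\co$. A random function $B$ is a \emph{confidence envelope} if $\PP(V\le B)\ge1-\alpha$. In that case the ratios $B(t)/R(t)$ are simultaneous FDP bounds.

We write $[x]^+=\max(x,0)$ and $\bar\Phi$ for the standard normal tail function. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

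\subsection{Permutation framework}

Put $g_1=\id$. Let $g_2,\dots,g_w$ be independent of $X$ and drawn uniformly, either with replacement from $G$ or without replacement from $G\setminus\{\id\}$. We consider two designs. In both, each $g\in G$ corresponds to a sign vector $\sigma^g\in\{-1,1\}^n$.

In the \emph{one-sample design}, $H_i$ states that $\E X_{ki}=0$ for all $k$. The group changes the signs of rows, and $\sigma^{\id}=(1,\dots,1)$. Put $\hat\mu_i=0$.

In the \emph{two-sample design} there are $n/2$ cases and $n/2$ controls, and $H_i$ states that $\E X_{ki}$ does not depend on $k$. The group consists of all permutations of the rows, and $\sigma^g$ records the permuted labels. Let $\hat\mu_i$ be the mean of column $i$.

In both designs, with $0/0=0$,
\[
T_i(\sigma)=\frac{|\sum_k\sigma_kX_{ki}|}{\{\sum_k(X_{ki}-\hat\mu_i)^2\}^{1/2}},
\qquad P_i(gX)=2\bar\Phi\{T_i(\sigma^g)\}.
\]
The statistic $T_i$ is an increasing function of the usual absolute $t$-statistic. Define $z(t)$ by $2\bar\Phi\{z(t)\}=t$, so that $P_i\le t$ means $T_i\ge z(t)$.

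The first assumption below is that of HSG. We will need only one of the two.

\begin{assumption}\label{asjoint}
For each $h\in G$, the arrays $(P_i(ghX))_{i\in\N,g\in G}$ and $(P_i(gX))_{i\in\N,g\in G}$ have the same distribution.
\end{assumption}

\begin{assumption}\label{asmarg}
The rows of $X$ are independent. There is a $K\ge1$ such that for all $i\in\N$ and all $k$,
\[
\E\exp\big\{|X_{ki}-\E X_{ki}|/(Ks_i)\big\}\le2,\qquad\text{where }s_i^2=n^{-1}\textstyle\sum_k\operatorname{Var}X_{ki}>0.
\]
\end{assumption}

Assumption \ref{asmarg} allows any dependence within a row, and this dependence may differ between subjects.

\subsection{Nonparametric confidence envelope}

Fix an integer $0\le\lowB<m$. The candidate envelopes form a totally ordered family $\BB$ of maps $\co\to\{\lowB,\lowB+1,\dots\}$, chosen in advance. Taking $\lowB=0$ imposes no restriction. For $\varepsilon\ge0$, define the inflated counts
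\[
\widetilde R_\I(t,g)=\min\big\{\#\I,\ \lfloor(1+\varepsilon)R_\I((1+\varepsilon)t,g)\rfloor\big\}
\]
and put
\begin{equation}\label{eqBI}
B_\I=\min\Big\{B\in\BB:\ \#\{j:\widetilde R_\I(\cdot,g_j)\le B\}\ge(1-\alpha)w\Big\}.
\end{equation}
Like HSG, we require that these minima exist. Clearly $B_\I$ is nondecreasing in $\I$. The single-step envelope is $B_{\{1,\dots,m\}}$, and $\varepsilon=0$ gives the method of HSG.

For $0<\varepsilon\le1$, let
\[
L=\log\frac{nm}{\lowB+1},\qquad
\eta=\frac{K^2(\log n)^4}{\varepsilon^3}\Big(\frac{L^3}{n}\Big)^{1/6}.
\]
The next result, proved in the Supplementary Material, says that the inflated permutation distribution hardly overstates the coverage of any fixed envelope.

\begin{proposition}\label{propkey}
Let Assumption \ref{asmarg} hold and let $0<\varepsilon\le1$. For a fixed map $B:\co\to\{\lowB,\lowB+1,\dots\}$, put $F(B)=\PP(V\le B)$, and let $\widehat F(B)$ be the fraction of $g\in G$ with $\widetilde R_\N(\cdot,g)\le B$. Then
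\[
\E\big([\widehat F(B)-F(B)]^+\big)^2\le C\eta^3 .
\]
\end{proposition}

\begin{theorem}\label{thmsingle}
Under Assumption \ref{asjoint}, $\PP(V\le B_\N)\ge1-\alpha$ for every $\varepsilon\ge0$. Under Assumption \ref{asmarg},
\[
\PP(V\le B_\N)\ge1-\alpha-C\eta
\]
for every $0<\varepsilon\le1$. Both statements also hold for the larger function $B_{\{1,\dots,m\}}$.
\end{theorem}

\begin{proof}
The first part is the argument of HSG. Replacing $X$ by $hX$, with $h$ uniform on $G$, shows that the $w$ vectors $(P_i(g_jX))_{i\in\N}$ are exchangeable. The envelope $B_\N$ is a symmetric function of them, and $\widetilde R_\N(\cdot,g_j)\le B_\N$ for at least $(1-\alpha)w$ indices $j$. So this inequality holds for $j=1$ with probability at least $1-\alpha$. Finally, $V\le\widetilde R_\N(\cdot,\id)$.

Now let Assumption \ref{asmarg} hold. Define
\[
\mathcal A=\{g\in G:\text{ some }B\in\BB\text{ satisfies }\widetilde R_\N(\cdot,g)\le B\text{ and }V\not\le B\},
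\qquad\Psi=\#\mathcal A/\#G.
\]
Note that $\id\notin\mathcal A$. We first show that $\Psi$ is almost stochastically smaller than a uniform variable.

The condition $V\le B$ restricts each of the $m_0$ ordered null $p$-values to a half-line. These events are nested, so unions and intersections of them reduce to countable ones. The same holds for the events $\widetilde R_\N(\cdot,g)\le B$. Fix $u\in[0,1]$. With probability at least $u$, we have $V\le B$ for every $B\in\BB$ with $F(B)>u$. On that event
\[
\Psi\le\sup\{\widehat F(B):B\in\BB,\ F(B)\le u\},
\]
where an empty supremum is zero. By Proposition \ref{propkey}, monotone convergence and Markov's inequality, the supremum reaches $u+\eta$ with probability at most $C\eta$. Therefore
\begin{equation}\label{eqPsi}
\PP(\Psi\ge v)\le1-v+C\eta,\qquad0\le v\le1.
\end{equation}

If $V\not\le B_\N$, then at least $(1-\alpha)w$ of $g_2,\dots,g_w$ lie in $\mathcal A$. For $u\in[0,1)$, let $p(u)$ be the probability that this many of them lie in a given subset of $G\setminus\{\id\}$ of size $\lfloor u\,\#G\rfloor$. The function $p$ is nondecreasing. If $u$ is itself uniform, the number of draws in the subset is uniform on $\{0,\dots,w-1\}$ for sampling without replacement, and stochastically at most that for sampling with replacement. Hence $\int_0^1p\le\alpha$, and \eqref{eqPsi} gives
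\[
\PP(V\not\le B_\N)\le\E\,p(\Psi)\le\int_0^1p(u)\,du+C\eta\le\alpha+C\eta.\qedhere
\]
\end{proof}

\subsection{Examples of candidate envelopes}

Consider the Simes-type family $B^\lambda(t)=\#\{i\le m:i\lambda\le t\}$ on $\co=[0,1]$. The inflation divides the single-step value of $\lambda$ by at most $(1+\varepsilon)^2$. For the family that yields the max$T$ method, it divides the rejection threshold by at most $1+\varepsilon$. In both cases $\lowB=0$. For fixed $K$ and $\varepsilon$, we have $\eta\to0$ when
\[
\log m=o\{n^{1/3}/(\log n)^8\}.
\]

Often $\co\subseteq[t_0,1]$ for a fixed $t_0\in(0,1)$; HSG use $\co=[0.001,0.01]$. Take any family and replace each candidate $B$ by $\max\{B,\lfloor\varepsilon mt_0\rfloor\}$. This floor is a fraction $\varepsilon$ of the number of rejections nominally expected at $t_0$ when all hypotheses are true. Now $L\le\log\{n/(\varepsilon t_0)\}$, so \emph{the bound on the remainder does not depend on $m$}. With $\varepsilon=n^{-1/20}$, for instance, the inflation and the remainder both tend to zero uniformly in $m$.

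\section{Iterative method}\label{seciter}

We now apply the recursion of HSG to the envelopes \eqref{eqBI}. Fix $s\in\co$, start from $B^0=B_{\{1,\dots,m\}}$, and put
\[
B^{i+1}=\max\big\{B_{\K^c}:\K\subseteq\R(s),\ \#\K=[R(s)-B^i(s)]^+\big\},
\qquad B^{\mathrm{it}}=\min_iB^i.
\]
We also consider the corresponding closed testing bound for an arbitrary set $\K$,
\[
\overline V(\K)=\max\big\{\#(\I\cap\K):R_\I(\cdot,\id)\le B_\I\big\}.
\]
The following is our main result.

\begin{theorem}\label{thmit}
Consider the event that
\[
V(t)\le B^{\mathrm{it}}(t)\ \text{ for all }t\in\co
\qquad\text{and}\qquad
\#(\N\cap\K)\le\overline V(\K)\ \text{ for all }\K\subseteq\{1,\dots,m\}.
\]
\begin{enumerate}
\item[(i)] Under Assumption \ref{asjoint}, for every $\varepsilon\ge0$, its probability is at least $1-\alpha$.
\item[(ii)] Under Assumption \ref{asmarg}, for every $0<\varepsilon\le1$, its probability is at least
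\[
1-\alpha-C\,\frac{K^2(\log n)^4}{\varepsilon^3}\Big(\frac{L^3}{n}\Big)^{1/6}.
\]
\end{enumerate}
The constant $C$ is universal. In particular it does not depend on $m$, $w$, $\alpha$, $\co$ or $\BB$.
\end{theorem}

\begin{proof}
By Theorem \ref{thmsingle} it suffices to show that $V\le B_\N$ implies the event. If $V\le B_\N$, then $\N$ takes part in the maximum defining $\overline V$, which gives the second statement.

For the first, we show by induction that $B^i\ge B_\N$. This holds for $i=0$. If it holds for $i$, then $V(s)\le B^i(s)$, so $\R(s)\setminus\N$ contains a set $\K$ of size $[R(s)-B^i(s)]^+$. Then $B^{i+1}\ge B_{\K^c}\ge B_\N$.
\end{proof}

Part (i) holds for any group and any $p$-values, and with $\varepsilon=0$ it is the result of HSG. Part (ii) is the extension.

\section{Counterexamples}\label{seccounter}

In this section we use the one-sample design, with all hypotheses true and a fixed $w\ge1/\alpha$. There is a single cut-off, $\co=\{t\}$, and $\BB$ consists of the constants $\lowB,\dots,m$.

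We call the data \emph{marginally invariant} if the rows are i.i.d., every entry is symmetric about zero, and Assumption \ref{asmarg} holds with $K=3$. The sign-flipping test of each single hypothesis is then exact. We show that the single-step envelope can nevertheless fail. The smaller envelope $B^{\mathrm{it}}$ then fails too.

\subsection{Necessity of the inflation}

The first construction follows the idea of Bahadur and Savage (1956).

\begin{proposition}\label{propeps}
Fix $t\in(0,1)$, and let $\varepsilon=0$ and $\lowB=\lfloor mt/2\rfloor$, so that $L\le\log(2n/t)$. There are $m=m_n$ and marginally invariant data such that $\PP\{V(t)>B_{\{1,\dots,m\}}(t)\}\to1$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\Theta_1,\dots,\Theta_n$ be independent, each equal to $\theta\in(0,1)$ with probability $1/(1+\theta)$ and to $-1$ otherwise. Given these, let the $X_{ki}$ be independent signs with means $\Theta_k$. Since $\E\Theta_k=0$, the data are marginally invariant. With probability at least $1-n\theta$, all $\Theta_k$ equal $\theta$. Condition on this event.

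Let $S_1,\dots,S_n$ be independent fair signs, let $J$ be the indicator of $|\sum_kS_k|\ge z(t)\sqrt n$, and put $p_0=\E J$. The probability that $T_i(\sigma)\ge z(t)$ is
\[
p(\sigma)=\E\Big\{J\prod_k(1+\theta\sigma_kS_k)\Big\}
=p_0+\theta^2\,\E(JS_1S_2)\sum_{k<l}\sigma_k\sigma_l+O(\theta^4)
\]
as $\theta\to0$ with $n$ fixed. For large $n$ we have $t/2<p_0<1$, and thus
\[
n(n-1)\E(JS_1S_2)=\operatorname{Cov}\big\{J,(\textstyle\sum_kS_k)^2\big\}>0.
\]
Choose $\theta\le n^{-2}$ so small that $p(\sigma)$ is maximized only at $\pm\sigma^{\id}$, with maximum above $p_0$.

By the law of large numbers we can take $m$ so large that, with probability at least $1-1/n$, $V(t)$ exceeds $\lowB$ and every $R_\N(t,g)$ with $\sigma^g\ne\pm\sigma^{\id}$. With probability tending to one, none of $g_2,\dots,g_w$ corresponds to $\pm\sigma^{\id}$. Since $w-1\ge(1-\alpha)w$, the claim follows.
\end{proof}

\subsection{Sharpness of the number of hypotheses}

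The second construction uses differences between identically distributed measurements.

\begin{proposition}\label{proprange}
Fix any $\varepsilon\ge0$ and let $\lowB=0$. Let $a=a_n>0$ satisfy $n^{1/3}\log n\le a^2=o(n)$. There are marginally invariant data with $\log m\sim5a^2/2$, and cut-offs $t=t_n$, such that $\PP\{V(t)>B_{\{1,\dots,m\}}(t)\}\to1$.
\end{proposition}

\begin{proof}
Let $W$ equal $1/\sqrt2$ with probability $2/3$ and $-\sqrt2$ otherwise. It has mean $0$, variance $1$ and third moment $\beta=-1/\sqrt2$, and it satisfies $W^2=1+\beta W$. Take independent copies $W_{ki}$, $i\le\lceil e^{2a^2}\rceil$, and $W'_{kl}$, $l\le\lceil e^{a^2/2}\rceil$. The columns are indexed by the pairs $(i,l)$, with entries $W_{ki}-W'_{kl}$. These data are marginally invariant. Put $h=a/\sqrt n$ and $z_0=3a/\sqrt2$. Note that $h\to0$ and $(\log n)/a=o(ah)$.

\emph{The observed data.} By Cram\'er's theorem (Petrov, 1975, Chapter VIII), for $0\le x=o(\sqrt n)$,
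\[
\PP\Big(n^{-1/2}\sum_kW_{k1}\ge x\Big)=\bar\Phi(x)\exp\Big\{\frac{\beta x^3}{6\sqrt n}+O\Big(\frac{x^4}n\Big)+o(1)\Big\}.
\]
Apply this to $W$ and $-W$. The largest of the sums $n^{-1/2}\sum_kW_{ki}$ and the smallest of the sums $n^{-1/2}\sum_kW'_{kl}$ are then, respectively,
\[
y=2a+\tfrac23\beta ah+o_P(ah),\qquad y'=-a+\tfrac16\beta ah+o_P(ah).
\]
Consider a pair attaining these values. Given all the sums, its two vectors are independent and randomly ordered. So $n^{-1}\sum_kW_{ki}W'_{kl}$ has conditional mean $yy'/n$ and conditional variance $O(1/n)$, and hence is $o_P(h)$. Using $W^2=1+\beta W$, we obtain $n^{-1}\sum_k(W_{ki}-W'_{kl})^2=2+\beta h+o_P(h)$. The statistic of this pair is therefore
\begin{equation}\label{eqobs}
z_0\{1+\beta h/6-\beta h/4+o_P(h)\}=z_0+ah/8+o_P(ah).
\end{equation}

\emph{The transformed data.} For each pair, let $Q_{il}$ be the largest absolute deviation of $n^{-1}\sum_kW_{ki}^2$, $n^{-1}\sum_kW_{kl}'^2$ and $n^{-1}\sum_kW_{ki}W'_{kl}$ from their means. Hoeffding's inequality gives $\PP(Q_{il}\ge x)\le6e^{-cnx^2}$. For uniform $\sigma$, let $x_i=|\sum_k\sigma_kW_{ki}|/(\sum_kW_{ki}^2)^{1/2}$, and define $x'_l$ likewise. Given the data, their tails are at most $2e^{-x^2/2}$. So with probability tending to one, all pairs satisfy
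\[
Q_{il}\le Ch,\quad x_i\le2a+\frac{\log n}a,\quad x_l'\le a+\frac{\log n}a,\quad
T_{(i,l)}(\sigma)\le\frac{x_i+x_l'}{\sqrt2}(1+CQ_{il}).
\]
On this event, $T_{(i,l)}(\sigma)>z_0$ implies $2x_i+x'_l\ge5a(1-Ch)$.

Given data with $Q_{il}\le Ch$, the variable $2x_i+x_l'$ is a maximum of four sums $\sum_k\sigma_kv_k$ with $\sum_kv_k^2\le5(1+Ch)$. It thus reaches $5a(1-Ch)$ with probability at most $Ce^{Ca^2h}/m$. The expected number of pairs for which this happens while $h^{5/4}\le Q_{il}\le Ch$ is at most
\[
C\exp(Ca^2h-ca^2h^{1/2})\to0.
\]
It follows that
\begin{equation}\label{eqflip}
\max_{i,l}T_{(i,l)}(\sigma)\le z_0+o_P(ah).
\end{equation}

Choose $t$ with $z(t)=z_0+ah/16$. Then $z((1+\varepsilon)t)=z(t)-O(1/a)=z(t)-o(ah)$. By \eqref{eqobs} and \eqref{eqflip}, with probability tending to one $V(t)\ge1$, while $\widetilde R_\N(t,g_j)=0$ for $j=2,\dots,w$. The envelope is then zero.
\end{proof}

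\section{Discussion}

For the designs considered here, Theorem \ref{thmit} and Section \ref{seccounter} determine, up to logarithms, when the method of HSG needs joint invariance. The unmodified method needs it even for a single fixed cut-off. After an arbitrarily small inflation, the assumption can be dropped as long as $L$ stays below $n^{1/3}$. Beyond that range no fixed inflation suffices.

The one-sample design also covers association with a continuous outcome. Sort $2n$ i.i.d.\ subjects by their outcome and pair ranks $k$ and $2n+1-k$. Let row $k$ be the difference of their measurement vectors, weighted by $2n+1-2k$. Each column sum is then proportional to the covariance of a variable with the rank of the outcome, and changing the sign of a row amounts to swapping two outcomes. Conditionally on the outcomes, part (i) of Theorem \ref{thmit} applies if the null variables are jointly independent of the outcome. Part (ii) applies if each is separately independent of it and has subexponential tails.

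Some limitations remain. The constant $C$ has not been evaluated, and the bound should be read as a uniform guarantee rather than as a rule for choosing $\varepsilon$ in a small study. We do not claim that the power $1/6$, or the powers of $\varepsilon$ and $\log n$, are optimal. Unbalanced two-sample designs are not covered. In such designs, permuting can produce the wrong covariance matrix already for fixed $m$ (Pollard and van der Laan, 2004).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andreella, A., Hemerik, J., Finos, L., Weeda, W. and Goeman, J. (2023). Permutation-based true discovery proportions for functional magnetic resonance imaging cluster analysis. \emph{Stat. Med.} 42.

Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81.

arXiv:2612.26982 (2026). Gaussian approximation for maxima under physical dependence.

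Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Ann. Statist.} 48.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

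Chung, E. and Romano, J. P. (2016). Multivariate and multiple permutation tests. \emph{J. Econometrics} 193.

Davenport, S., Thirion, B. and Neuvial, P. (2022). FDP control in multivariate linear models using the bootstrap. arXiv:2208.13724.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48.

Ding, Y., Li, Q., Shi, Y., Sun, L. and Zhang, L. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400.

Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields} 178.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102.

Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.} 101.

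Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.

Hemerik, J. (2025). Resampling-based multi-resolution false discovery exceedance control. arXiv:2509.02376.

Hemerik, J., Solari, A. and Goeman, J. J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. \emph{Biometrika} 106. arXiv:1808.05528.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.

Huang, Y., Xu, H., Calian, V. and Hsu, J. C. (2006). To permute or not to permute. \emph{Bioinformatics} 22.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Meinshausen, N. (2006). False discovery control for multiple tests of association under general dependence. \emph{Scand. J. Statist.} 33.

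Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

Pollard, K. S. and van der Laan, M. J. (2004). Choice of a null distribution in resampling-based multiple testing. \emph{J. Statist. Plann. Inference} 125.

Song, F. and Feng, L. (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.
\par}

\newpage
\section*{Supplementary material: proof of Proposition \ref{propkey}}

We will approximate the indicator of $V\le B$ by functions of the following type.

\begin{definition}\label{defF}
Let $a>0$ and $\ell\ge1$. A soft maximum is a function
\[
A(z)=\ell^{-1}\log\sum_\tau\exp\{\ell(\langle v_\tau,z\rangle+c_\tau)\}
\]
with at most $e^\ell$ terms and $\|v_\tau\|_1\le a$. The class $\mathcal F(a,\ell)$ consists of the functions
\[
f=\exp\Big(-\sum_se^{A_s-A'_s}\Big),
\]
where the $A_s$ and $A_s'$ are soft maxima and $s$ takes at most $e^\ell$ values.
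\end{definition}

Note that $0\le A(z)-\max_\tau(\langle v_\tau,z\rangle+c_\tau)\le1$. Below, $\gamma$ is a standard normal vector, $|\cdot|$ is the Euclidean norm, $\Delta$ is the Laplacian, and $\|\cdot\|_*$ is the sum of the absolute eigenvalues of a symmetric matrix.

\subsection*{Gaussian derivative bounds}

In the next two lemmas, functions inside an expectation are evaluated at $\gamma$.

\begin{lemma}\label{lemBL}
Let $\pi,\omega:\mathbb R^q\to(0,1]$ be smooth. Suppose that $\log\pi$ is concave with bounded Hessian, and that $\omega$ has bounded first and second derivatives. Put $p=\E(\pi\omega)$. Then
\[
\sum_{k=1}^q\big[\E\,\partial_k^2(\pi\omega)\big]^+\le2p\log(1/p)+\E\big(\pi\|\nabla^2\omega\|_*\big).
\]
\end{lemma}

\begin{proof}
Let $U(x)=|x|^2/2-\log\pi(x)$, so that $\nabla^2U\succeq I$. Let $\mu$ be the probability measure with density proportional to $e^{-U}$. Put $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$ and $\chi_k(x)=x_k-\int x_k\,d\mu$.

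We use the standard gradient bound for the semigroup $e^{t\mathcal L}$: it multiplies Lipschitz constants by at most $e^{-t}$ (Bakry et al., 2014, Chapter 3). Hence $u_k=\int_0^\infty e^{t\mathcal L}\chi_k\,dt$ is well defined and solves $-\mathcal Lu_k=\chi_k$. It is smooth by elliptic regularity. For each vector $v$, the function $\sum_kv_ku_k$ is $|v|$-Lipschitz. Therefore
\begin{equation}\label{eqcontr}
\sum_k\nabla u_k\nabla u_k^\top\preceq I.
\end{equation}

Fix $k$, and write $u=u_k$ and $\chi=\chi_k$. For smooth compactly supported $\psi$ we have $\int\psi\chi\,d\mu=\int\langle\nabla\psi,\nabla u\rangle\,d\mu$. Suppose for the moment that $\omega\ge0$ has compact support. Taking $\psi=\omega\chi$, and then $\psi=\langle\nabla\omega,\nabla u\rangle$, gives
\[
\int\omega\chi^2d\mu=\int\Big\{\omega\,\partial_ku+\nabla u^\top(\nabla^2\omega)\nabla u+\tfrac12\big\langle\nabla\omega,\nabla|\nabla u|^2\big\rangle\Big\}d\mu.
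\]
The last term integrates to $-\frac12\int\omega\,\mathcal L|\nabla u|^2d\mu$. By Bochner's identity,
\[
\tfrac12\mathcal L|\nabla u|^2=\operatorname{tr}\{(\nabla^2u)^2\}+\nabla u^\top(\nabla^2U)\nabla u+\langle\nabla u,\nabla\mathcal Lu\rangle\ge|\nabla u|^2-\partial_ku.
\]
Since $2\partial_ku-|\nabla u|^2\le1$, we obtain
\begin{equation}\label{eqwBL}
\E\{\pi\omega(\chi_k^2-1)\}\le\E\{\pi\,\nabla u_k^\top(\nabla^2\omega)\nabla u_k\}.
\end{equation}
Smooth cut-offs and dominated convergence extend \eqref{eqwBL} to the given $\omega$.

Let $\nu$ have density $\pi\omega/p$ with respect to the law of $\gamma$, and let $\bar x$ be its mean. The mean minimizes the mean squared deviation, so
\[
\E\,\partial_k^2(\pi\omega)=\E\{\pi\omega(\gamma_k^2-1)\}\le p\bar x_k^2+\E\{\pi\omega(\chi_k^2-1)\}.
\]
By Jensen's inequality, $e^{|\bar x|^2}\le\int e^{\langle\bar x,x\rangle}d\nu\le e^{|\bar x|^2/2}/p$, so $|\bar x|^2\le2\log(1/p)$. Sum the positive parts over $k$ and use \eqref{eqwBL} and \eqref{eqcontr}.
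\end{proof}

\begin{lemma}\label{lemthird}
Let $f\in\mathcal F(a,\ell)$. Let $x,Y_1,\dots,Y_q$ be fixed vectors with $\|Y_k\|_\infty\le b$, and put $H(\gamma)=f(x+\sum_k\gamma_kY_k)$. Then
\[
\sum_{k=1}^q|\E\,\partial_k^3H|\le Cab(\ell+qa^2b^2).
\]
\end{lemma}

\begin{proof}
Regard all functions as functions of $\gamma$. Put
\[
y_s=A_s-A_s',\qquad S=\sum_se^{y_s},\qquad\omega_s=e^{y_s-S},\qquad\phi=ab\sqrt q.
\]
Each soft maximum is convex. Its gradient is $\sum_\tau\pi_\tau u_\tau$, where $u_{\tau k}=\langle v_\tau,Y_k\rangle$ and the weights $\pi_\tau$ sum to one. We have $|u_{\tau k}|\le ab$ and $|u_\tau|\le\phi$. Moreover, $\log\pi_\tau$ is an affine function minus $\ell$ times the soft maximum, so it is concave with bounded Hessian.

Let $\tau$ now range over the terms of all $A_s$ and $A'_s$, of which there are at most $2e^{2\ell}$. Put $f_\tau=\pi_\tau\omega_s$, with $s$ the index to which $\tau$ belongs. Then
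\[
\partial_kH=\sum_\tau\pm u_{\tau k}f_\tau,\qquad\sum_\tau f_\tau=2\sum_s\omega_s=2Se^{-S}\le1.
\]
So the numbers $p_\tau=\E f_\tau$ satisfy $\sum_\tau p_\tau\log(1/p_\tau)\le C\ell$. The identity $|v|=2[v]^+-v$ and Lemma \ref{lemBL} give
\begin{equation}\label{eqthird}
\sum_k|\E\,\partial_k^3H|\le ab\sum_{\tau,k}|\E\,\partial_k^2f_\tau|\le ab\Big(C\ell+6\sum_s\E\|\nabla^2\omega_s\|_*\Big).
\end{equation}

It remains to bound the last sum. We have $|\nabla y_s|\le2\phi$ and, by convexity, $\|\nabla^2y_s\|_*\le D_s:=\Delta(A_s+A_s')$. Also
\[
\nabla^2\omega_s=\omega_s\Big\{(\nabla y_s-\nabla S)^{\otimes2}+\nabla^2y_s-\sum_{s'}e^{y_{s'}}\big(\nabla^2y_{s'}+(\nabla y_{s'})^{\otimes2}\big)\Big\}.
\]
With $\bar\omega_s=e^{y_s-S/2}$, this yields
\[
\sum_s\|\nabla^2\omega_s\|_*\le4\phi^2Se^{-S}\{(1+S)^2+S\}+(1+S)\sum_s\omega_sD_s\le C\phi^2+2\sum_s\bar\omega_sD_s.
\]
Now $\sum_s\bar\omega_s\le1$ and $\sum_s|\nabla\bar\omega_s|\le C\phi$. Gaussian integration by parts gives
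\[
\sum_s\E(\bar\omega_sD_s)=\sum_s\E\big\langle\bar\omega_s\gamma-\nabla\bar\omega_s,\nabla(A_s+A_s')\big\rangle\le2\,\E\max_\tau|\langle u_\tau,\gamma\rangle|+C\phi^2.
\]
This is at most $C(\phi\sqrt\ell+\phi^2)\le C(\ell+\phi^2)$. Substitute in \eqref{eqthird}.
\end{proof}

\subsection*{Comparison of two sums}

\begin{proposition}\label{propcomp}
Let $n\ge3$. Let $(Y_k)$ and $(\widetilde Y_k)$ each be a sequence of independent centred random vectors, with the same length, at most $n$. Suppose that all coordinates are bounded by $b$ in absolute value, and that $Y_k$ and $\widetilde Y_k$ have the same covariance matrix for each $k$. Then for $f\in\mathcal F(a,\ell)$,
\[
\Big|\E f\Big(\sum_kY_k\Big)-\E f\Big(\sum_k\widetilde Y_k\Big)\Big|\le C(\log n)^3ab(\ell+na^2b^2)+C/n.
\]
\end{proposition}

\begin{proof}
Put $\kappa=4ab\ell$, $d=\lceil\log n\rceil$ and $\Lambda=ab(\ell+na^2b^2)$. We may assume that $\kappa\sqrt d\le e^{-3}$. Otherwise the bound is trivial, since $0\le f\le1$.

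\emph{Step 1: derivatives along a line.} Let $z$ and $y$ be real vectors with $\|y\|_\infty\le b$, and let $\zeta$ be complex with $|\zeta|\le1/\kappa$. For a soft maximum,
\[
A(z+\zeta y)-A(z)=\ell^{-1}\log\sum_\tau\pi_\tau(z)e^{\ell\zeta\langle v_\tau,y\rangle}.
\]
The sum lies within $e^{1/4}-1$ of one. So the difference is analytic in $\zeta$ and has modulus at most $1/2$. Thus every $e^{A_s-A'_s}$ has positive real part at $z+\zeta y$, and $|f(z+\zeta y)|\le1$. By Cauchy's estimate, the function $\psi(\theta)=f(z+\theta y)$ satisfies
\begin{equation}\label{eqcauchy}
\sup_{\theta\in\mathbb R}|\psi^{(j)}(\theta)|\le j!\,\kappa^j,\qquad j\ge0.
\end{equation}

\emph{Step 2: undoing a small Gaussian smoothing.} For a function $v$ on $\mathbb R$, write
\[
\|v\|=\E|v(\gamma_1)|,\qquad O_\rho v(\theta)=\E\,v\big(\rho\theta+\sqrt{1-\rho^2}\,\gamma_1\big).
\]
For $|\rho|\le1$, the operator $O_\rho$ is a contraction in this norm. From now on $\rho=1-1/(2d^2)$. We claim that \eqref{eqcauchy} implies
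\begin{equation}\label{eqdeconv}
\|\psi'''\|\le2\|O_\rho\psi'''\|+Cn^{-2}.
\end{equation}
Let $v$ be the Taylor polynomial of $\psi'''$ at zero of degree $d-1$. Since $\E|\gamma_1|^d\le d^{d/2}$,
\[
\|\psi'''-v\|\le(d+3)^3(\kappa\sqrt d)^d\le Cn^{-2}.
\]
For $v$ we use a device found in Eskenazis and Ivanisvili (2020). By the Hermite expansion, $x\mapsto\E[\operatorname{sgn}\{v(\gamma_1)\}\,O_xv(\gamma_1)]$ is a polynomial of degree less than $d$. It is bounded by $\|v\|$ on $[-1,1]$, so by Markov's polynomial inequality its derivative there is at most $d^2\|v\|$. Comparing $x=1$ with $x=\rho$ gives $\|v\|\le\|O_\rho v\|+\|v\|/2$. This proves \eqref{eqdeconv}.

\emph{Step 3: interpolation.} Take the two sequences independent of each other. Put $\varsigma=\sqrt{1-\rho^2}$ and $\gamma_k=\rho\gamma_k'+\varsigma\gamma_k''$, with new independent standard normal variables. For $u\in[0,1]$, choose independently for each $k$ one of four states, with probabilities
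\[
(1-u)^2,\qquad u(1-u),\qquad u(1-u),\qquad u^2.
\]
In these states, let $D_k$ equal $Y_k$, $\gamma_kY_k$, $\gamma_k\widetilde Y_k$ and $\widetilde Y_k$ respectively. Put $\Xi(u)=\E f(\sum_kD_k)$. We must bound $|\Xi(1)-\Xi(0)|$.

Let $\mathcal G$ be generated by both sequences, the states and the $\gamma_k'$. Define
\[
\psi_k(\theta)=\E\Big\{f\Big(\sum_{l\ne k}D_l+\theta Y_k\Big)\,\Big|\,\mathcal G\Big\},
\]
and define $\widetilde\psi_k$ in the same way with $\widetilde Y_k$. These random functions satisfy \eqref{eqcauchy}. They are independent of the pair formed by $\gamma_k'$ and the state of $k$.

Given that $k$ is in the first or the second state, the mean of $f(\sum_lD_l)$ is $\E\psi_k(1)$ or $\E\psi_k(\gamma_k)$ respectively. We have $\E\psi_k'(0)=0$. So by Taylor's formula with integral remainder, both means differ from
\begin{equation}\label{eqtaylor}
\E\psi_k(0)+\tfrac12\E\psi_k''(0)
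\end{equation}
by at most $C\E\|\psi_k'''\|$. For the second state this uses $\E([\gamma_1-\theta]^+)^2\le Ce^{-\theta^2/2}$ for $\theta\ge0$. The last two states are treated in the same way with $\widetilde\psi_k$. The value \eqref{eqtaylor} is the same for them, because the covariances agree. The derivatives of the four state probabilities are bounded and sum to zero. Hence
\begin{equation}\label{eqXi}
|\Xi'(u)|\le C\sum_k\E\big(\|\psi_k'''\|+\|\widetilde\psi_k'''\|\big).
\end{equation}

Given $\mathcal G$, apply Lemma \ref{lemthird} to the variables $\gamma_k''$ of the indices in the two middle states. The directions are $\varsigma Y_k$ or $\varsigma\widetilde Y_k$. For $k$ in the second state, the expected third derivative is $\varsigma^3O_\rho\psi_k'''(\gamma_k')$, and similarly in the third state. Taking expectations and using the independence noted above,
\[
u(1-u)\sum_k\E\big(\|O_\rho\psi_k'''\|+\|O_\rho\widetilde\psi_k'''\|\big)\le C\varsigma^{-2}\Lambda\le Cd^2\Lambda.
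\]
With \eqref{eqdeconv} and \eqref{eqXi}, this gives
\[
|\Xi'(u)|\le\frac{Cd^2\Lambda}{u(1-u)}+\frac Cn.
\]
Integrate this over $[n^{-2},1-n^{-2}]$. On the two remaining intervals use $|\Xi'|\le Cn$, which follows from \eqref{eqcauchy} and \eqref{eqXi}.
\end{proof}

\subsection*{Linearization of the test statistics}

From here on Assumption \ref{asmarg} holds. We may assume that $\eta$ is smaller than a suitable universal constant, since Proposition \ref{propkey} is otherwise trivial. In particular $L^3\le n$. Also $L\ge\log n\ge1$. The statistics allow us to standardize the null columns, so that $\E X_{ki}=0$ and $s_i=1$ for $i\in\N$.

Put $h=2K\log n$, and define vectors in $\mathbb R^\N$ by
\[
\xi_{ki}=n^{-1/2}\big(X_{ki}1_{\{|X_{ki}|\le h\}}-\E X_{ki}1_{\{|X_{ki}|\le h\}}\big),\qquad Z(\sigma)=\sum_k\sigma_k\xi_k.
\]
Their coordinates satisfy $|\xi_{ki}|\le b:=2h/\sqrt n$.

\begin{lemma}\label{lemlin}
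There is a universal $C_1\ge1$ with the following property. Let $\bar z=C_1K\sqrt L$ and $\delta=\varepsilon/(32\bar z)$. For each $i\in\N$ and $g\in G$, with probability at least $1-Ce^{-2L}$,
\[
T_i(\sigma^g)\le\bar z\qquad\text{and}\qquad\big|T_i(\sigma^g)-|Z_i(\sigma^g)|\big|\le\delta.
\]
\end{lemma}

\begin{proof}
Drop $i$ and $g$ from the notation, and let $Y=\sum_k|X_k|1_{\{|X_k|>h\}}$. Assumption \ref{asmarg} gives $\E e^{Y/(2K)}\le(1+2/n)^n\le e^2$. Hence $\E Y\le CK$ and $\E Y^2\le CK^2$. By the inequalities of Markov, Bernstein and Hoeffding, with probability at least $1-Ce^{-2L}$,
\[
Y\le CKL,\qquad\Big|\sum_k\sigma_kX_k\Big|+\Big|\sum_kX_k\Big|\le CK\sqrt{nL},
\]
and $\sum_kX_k^21_{\{|X_k|\le h\}}$ lies within $Ch^2\sqrt{nL}$ of its mean.

On this event $|n^{-1/2}\sum_k\sigma_kX_k-Z|\le(Y+\E Y)/\sqrt n\le CKL/\sqrt n$. The squares of the entries exceeding $h$ in absolute value sum to at most $Y^2$. Using $L^3\le n$, we get
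\[
\Big|\frac1n\sum_k(X_k-\hat\mu)^2-1\Big|\le Ch^2\sqrt{L/n}+CK^2L^2/n\le Ch^2\sqrt{L/n}\le\tfrac12.
\]
Thus $T\le C_1K\sqrt L$ and $\big|T-|Z|\big|\le CK^3(\log n)^2L/\sqrt n\le C\eta^3\delta\le\delta$.
\end{proof}

\subsection*{From counts to smooth functions}

\begin{proof}[Proof of Proposition \ref{propkey}]
\emph{Step 1: grouping the cut-offs.} For $s=0,1,\dots$, let $M_s=(\lowB+1)(1+\varepsilon/8)^s$ and
\[
\co_s=\{t\in\co:z(t)\le\bar z,\ B(t)<m_0,\ M_s\le B(t)+1<M_{s+1}\}.
\]
Retain only those $s$ for which $\co_s$ is nonempty. They satisfy $M_s\le m_0$, so their number $J$ is at most $CL/\varepsilon$. Put $z_s=\inf\{z(t):t\in\co_s\}$.

Suppose that $V\not\le B$. Then either more than $\lowB$ of the observed null statistics exceed $\bar z$, or
\begin{equation}\label{eqviol}
\#\{i\in\N:T_i(\sigma^{\id})\ge z_s\}\ge M_s\quad\text{for some }s.
\end{equation}
By Lemma \ref{lemlin} and Markov's inequality, the first alternative has probability at most $Cme^{-2L}/(\lowB+1)\le C/n$.

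Suppose next that $\widetilde R_\N(\cdot,g)\le B$. Choose $t_s\in\co_s$ with $z(t_s)\le z_s+\delta$. The normal hazard rate is at most $2\bar z$ on $(-\infty,\bar z]$. So $T_i\ge z_s-7\delta$ implies $P_i\le e^{16\delta\bar z}t_s\le(1+\varepsilon)t_s$. Since $B(t_s)<m_0$, we also have
\[
(1+\varepsilon)R_\N((1+\varepsilon)t_s,g)<B(t_s)+1<M_{s+1}.
\]
Consequently
\begin{equation}\label{eqobey}
\#\{i\in\N:T_i(\sigma^g)\ge z_s-7\delta\}\le(1-\varepsilon/3)M_s\quad\text{for all }s.
\end{equation}

\emph{Step 2: sampling the hypotheses.} Let $r=\lceil C_2\varepsilon^{-2}\log n\rceil$, with $C_2$ a large universal constant. For each $s$, draw $N_s=\lceil(1+\varepsilon/6)rm_0/M_s\rceil$ indices uniformly from $\N$, with replacement and independently of everything else. For $v\in\mathbb R^\N$, let $v^{[s]}$ be the $r$th largest of the $N_s$ sampled values $|v_i|$. Because $\eta$ is small, $Jr\le n$. Hence $\sum_sN_s\le3Jrm/(\lowB+1)\le3e^L$.

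Given the data and $g$, the number of sampled statistics above a threshold is binomial. Under \eqref{eqviol} its mean is at least $(1+\varepsilon/6)r$. Under \eqref{eqobey} its mean is at most $(1-\varepsilon/6)r+1\le(1-\varepsilon/12)r$. By Chernoff's bound, each such count falls on the wrong side of $r$ with probability at most $n^{-2}$. Moreover, for a given $g$, the conclusion of Lemma \ref{lemlin} holds at all sampled indices with probability at least $1-Ce^{-L}\ge1-C/n$.

Let $g$ be uniform on $G$ and independent of the data and the samples. We have shown that, outside an event $E$ of probability at most $C/n$,
\begin{equation}\label{eqimpl}
\begin{aligned}
V\not\le B&\ \Longrightarrow\ Z(\sigma^{\id})^{[s]}\ge z_s-\delta\ \text{ for some }s,\\
\widetilde R_\N(\cdot,g)\le B&\ \Longrightarrow\ Z(\sigma^g)^{[s]}\le z_s-6\delta\ \text{ for all }s.
\end{aligned}
\end{equation}

\emph{Step 3: smoothing.} Let $U_{s,j}(v)$ be the sum of the $j$ largest sampled values $|v_i|$, so that $v^{[s]}=U_{s,r}(v)-U_{s,r-1}(v)$. For $j\le r$, the function $U_{s,j}$ is a maximum of at most $(2N_s)^r\le e^{3rL}$ linear functions, with coefficient vectors of $\ell_1$-norm at most $r$. Put
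\[
\lambda=(\log n)/\delta,\qquad a=\lambda r,\qquad\ell=3rL.
\]
Let $A_s$ and $A_s'$ be the soft maxima corresponding to $\lambda(U_{s,r}-z_s+4\delta)$ and $\lambda U_{s,r-1}$. Let $f$ be the resulting function in Definition \ref{defF}. Since $2J\le e^\ell$, both $f$ and $(v,v')\mapsto f(v)f(v')$ belong to $\mathcal F(a,\ell)$.

The difference $A_s-A_s'$ is within one of $\lambda(v^{[s]}-z_s+4\delta)$. So the first conclusion in \eqref{eqimpl} gives $f\{Z(\sigma^{\id})\}\le\exp(-n^3/e)$, and the second gives $f\{Z(\sigma^g)\}\ge1-eJ/n^2$. Therefore
\[
F(B)\ge\E f\{Z(\sigma^{\id})\}-C/n,\qquad
\widehat F(B)\le\E[f\{Z(\sigma^g)\}\mid X]+e/n+\PP(E\mid X).
\]
We have $\E\{\PP(E\mid X)^2\}\le C/n\le C\eta^3$. By Jensen's inequality, it now suffices to prove that for each fixed outcome of the samples,
\begin{equation}\label{eqgoal}
\E\Big(\E[f\{Z(\sigma^g)\}\mid X]-\E f\{Z(\sigma^{\id})\}\Big)^2\le C\eta^3.
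\end{equation}

\emph{Step 4: two independent transformations.} Our parameters satisfy
\[
\ell\le Cna^2b^2,\qquad ab\sqrt n\le CK^2\varepsilon^{-3}(\log n)^3\sqrt L.
\]
So the bound in Proposition \ref{propcomp} is at most $C\eta^3$, also with $2b$ in place of $b$.

Consider the one-sample design. Put $Q=\E[f\{Z(\sigma^g)\}\mid X]$ and $\nu=\E f(\sum_k\xi_k)$. Let $\sigma$ and $\sigma'$ be independent uniform sign vectors, and let $(\xi_k')$ be an independent copy of $(\xi_k)$. The vectors $\sigma_k\xi_k$ and $\xi_k$ have the same covariance matrix. So do $(\sigma_k\xi_k,\sigma_k'\xi_k)$ and $(\xi_k,\xi_k')$. Proposition \ref{propcomp}, applied to $f$ and to $f(v)f(v')$, gives
\[
|\E Q-\nu|\le C\eta^3,\qquad|\E Q^2-\nu^2|\le C\eta^3.
\]
Hence $\E(Q-\nu)^2\le C\eta^3$, which is \eqref{eqgoal}.

In the two-sample design, $\sigma^g$ is a uniform balanced sign vector. It can be generated by splitting the subjects into random pairs and then assigning opposite signs within each pair, independently and at random. By Jensen's inequality we may condition on the pairing. Then $Z(\sigma^g)$ is a randomly signed sum of $n/2$ independent centred vectors $\xi_k-\xi_{k'}$, one for each pair.

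The one-sample argument therefore gives \eqref{eqgoal} with $\E f\{Z(\sigma^{\id})\}$ replaced by $\E f\{Z(\sigma^*)\}$. Here $\sigma^*$ is the fixed sign vector that equals $1$ at the first member of each pair and $-1$ at the second. Finally, $\sigma_k^*\xi_k$ and $\sigma_k^{\id}\xi_k$ have the same covariance matrix. By Proposition \ref{propcomp} the two expectations differ by at most $C\eta^3$, and \eqref{eqgoal} follows.
\end{proof}

\end{document}
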